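# The Sample Complexity of Mallows Mixtures at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many samples are needed to learn a mixture of $k$ Mallows models on $n$ items that share a known parameter $\beta$, when the centers are placed arbitrarily. Chierichetti, Dasgupta, Kumar, and Lattanzi showed that exponentially many samples suffice. Later work gave polynomial bounds for constant $k$.

We show that $k^{O(\log(2+1/\beta))}\,\epsilon^{-2}\log n$ samples recover the mixing distribution to $\ell_1$ error $\epsilon$. This holds for all $n$, $k$, and $\beta$ simultaneously, and the exponent is optimal up to an absolute constant. The main step is a quantitative form of the invertibility of the Mallows matrix: it shrinks the $\ell_1$ norm of a $k$-sparse vector by a factor of at most $k^{O(\log(2+1/\beta))}$, whatever the number of items.

## 1. INTRODUCTION

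A population that ranks a common set of items often consists of several groups, each with its own consensus. The standard description of one group is the Mallows model [11]. It has a center, and the probability of a ranking decays exponentially, at rate $\beta$, in its Kendall distance from the center. The population is then a mixture, and the learner must find the centers and their weights from unlabeled rankings.

Chierichetti et al. [3, Theorem 7] proved that this is possible with no separation between the centers, provided all components have the same known $\beta$. Their proof inverts the $n!\times n!$ matrix of Mallows probabilities, and their sample bound is exponential in $n^2$.

Two things make the problem hard: many components and heavy noise. We determine their joint cost.

### 1.1 Our contributions

Let $q=e^{-\beta}$ and $\ell=\lceil 1/(1-q)\rceil$, so that $\ell\ge2$ and $\ell=\Theta(1+1/\beta)$. Our main result (Theorem 13) is that
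$$k^{O(\log \ell)}\cdot\frac{\log(n/\delta)}{\epsilon^2}$$
samples suffice to learn the weight distribution to $\ell_1$ error $\epsilon$ with probability $1-\delta$. Taking $\epsilon$ to be a third of the smallest weight recovers the centers exactly. The constant in the exponent is absolute, and no relation among $n,k,\beta$ is assumed. Conversely, $k^{\Omega(\log\ell)}/\epsilon^2$ samples are needed once $n\ge2\log_2k$ (Lemma 4).

Thus the bound is polynomial in $k$ for each fixed $\beta$, and polynomial of degree $O(\log k)$ in $\ell$ for each fixed $k$. It keeps the right exponent when $k$ and $\ell$ grow together. Like the theorem of [3], it is a statement about samples: our estimator is a search, and we do not claim that it is computationally efficient.

The result follows from an inequality (Theorem 11). If $P_\sigma$ is the Mallows distribution with center $\sigma$, then for distinct $\sigma_1,\dots,\sigma_k$ and real $c_1,\dots,c_k$,
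$$\Big\|\sum_i c_iP_{\sigma_i}\Big\|_1\ \ge\ k^{-O(\log\ell)}\sum_i|c_i|.$$

To prove it, we imagine a helper who sorts stretches of the sample according to the hidden center, and we withdraw this help gradually. Each round costs a factor $k^{O(1)}$, with an exponent independent of $\beta$. For rankings of $O(\ell\log\ell)$ items, $O(\log\ell)$ rounds suffice. Noise rarely moves an item farther than that, and an inclusion–exclusion over the places where it does extends the bound to all $n$.

### 1.2 Related work

Awasthi et al. [1] learned mixtures of two Mallows models in polynomial time. Liu and Moitra [9] did so for any constant $k$, allowing unequal parameters. Building on Zagier's determinant formula [15], they proved an inequality of the above kind with the factor $n^{-O(k)}(k\ell)^{-O(k^2)}$.

For a common known parameter, Mao and Wu [12] obtained a sample bound proportional to $\log n$ for constant $k$. Its other factor is a polynomial in $\ell$ and the inverse minimum weight, with degree depending on $k$. For equal weights, fixed $n$ and $k$, and $\ell\to\infty$, they identify the order $\ell^{2\lfloor\log_2k\rfloor+2}$. That exponent is more precise than ours in this limit, but the constants depend on $n$ and $k$. The algorithms of [9, 12] run in polynomial time for constant $k$. Neither paper gives a sample bound polynomial in $k$, even at fixed $\beta$. De, O'Donnell, and Servedio [4] obtained $n^{O(\log k)}$ bounds for other noise models on permutations, and left the Kendall model open.

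We borrow several ideas from population recovery on binary strings, where the noise is independent across coordinates. The sign estimator in Lemma 5 is the standard one for erasures [8]. Analytic continuation was used by Moitra and Saks [13]. Separating near from far centers by likelihood is due to Lovett and Zhang [10], and Möbius inversion over the near centers to De, Saks, and Tang [5]. The random cut in Lemma 8 is a finite form of the known link between Mallows permutations and the blocking measures of the exclusion process.

## 2. PRELIMINARIES

Throughout, $n,k\ge2$, $\log$ is to base 2, and $O(\cdot)$ hides absolute constants. We write $\|\cdot\|$ for the $\ell_1$ norm and $e_x$ for the point mass at $x$. A real vector is *$k$-sparse* if it has at most $k$ nonzero entries. A *channel* is a stochastic matrix; it acts linearly on vectors and does not increase $\|\cdot\|$. The *affinity* of two distributions is $\sum_y\sqrt{P(y)Q(y)}$.

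For $\sigma\in S_n$, let $\sigma(a)$ be the rank of item $a$, and let $\sigma|_T$ be the order induced on a set $T$. Let $\mathbb K$ be the Kendall distance. The Mallows distribution is
$$P_\sigma(\pi)=\frac{q^{\mathbb K(\sigma,\pi)}}{Z_n},\qquad Z_n=\frac{(q)_n}{(1-q)^n}\le\ell^n,\qquad (q)_n=\prod_{i=1}^n(1-q^i).$$
Put $\mathcal Mf=\sum_\sigma f(\sigma)P_\sigma$. The learner receives independent samples from $\mathcal Mw$, where $w$ is an unknown $k$-sparse distribution on $S_n$. We use three standard facts; see [2, 7].

**FACT 1.** *Cut the ranks into consecutive intervals of sizes $b=(b_0,\dots,b_r)$. Let $B=(B_0,\dots,B_r)$ be the sets of items that $\pi\sim P_\sigma$ puts in these intervals. Then*
$$\Pr\nolimits_\sigma[B]=q^{\mathbb K(\sigma,B)}/Z(b),\qquad Z(b)=Z_n\Big/\prod_iZ_{b_i},$$
*where $\mathbb K(\sigma,B)$ counts the pairs in different sets on which $\sigma$ disagrees with the order of the sets. Given $B$, the orders $\pi|_{B_i}$ are independent with laws $P_{\sigma|_{B_i}}$.*

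**FACT 2.** *For $\pi\sim P_{\rm id}$, the variables $U_a=|\{b>a:\pi(b)<\pi(a)\}|$ are independent, $\Pr[U_a\ge t]\le q^t$, and $\pi(a)\le a+U_a$. The mirror-image statement also holds. The orders that $\pi$ induces on disjoint intervals of items are independent.*

**FACT 3.** *A sample from $P_\sigma$ orders any given pair as $\sigma$ does with probability at least $\frac1{1+q}\ge\frac12+\frac1{4\ell}$.*

By Fact 3, distinct centers give distributions at total variation distance at least $1/(2\ell)$. Their affinity is therefore at most $\sqrt{1-1/(4\ell^2)}\le e^{-\alpha}$, where
$$\alpha=1/(8\ell^2).$$
We also have $q\le e^{-1/\ell}$, and so $\sqrt q\le e^{-2\alpha}$.

**Block models.** A *block model* consists of disjoint item sets $T_1,\dots,T_r$. An input $x$ is an order on each block. The channel, again denoted $\mathcal M$, applies Mallows noise to each block independently. Kendall distances are summed over the blocks.

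**Sorting channels.** Fix cuts of the ranks in each block. The associated *sorting channel* $\mathcal S$ draws a Mallows sample from the input $x$, and outputs the sets $B_i$ of Fact 1 together with the true orders $x|_{B_i}$. With no cuts it is the identity, and with all cuts it is $\mathcal M$. Define
$$f^B=\sum_xf(x)\Pr\nolimits_x[B]\;e_{(x|_{B_i})_i}.$$
This is a vector on the block model with blocks $B_i$, and it is $k$-sparse if $f$ is. If $\mathcal S'$ is obtained from $\mathcal S$ by adding cuts, then Fact 1 gives
$$\|\mathcal Sf\|=\sum_B\|f^B\|,\qquad \|\mathcal S'f\|=\sum_B\|\mathcal S'f^B\|. \tag{1}$$
In the last sum, $\mathcal S'$ uses the added cuts inside the blocks $B_i$.

## 3. A LOWER BOUND

We first record what cannot be improved. The construction by disjoint adjacent swaps is the one used in [9, 12].

**LEMMA 4.** *Let $r=\lfloor\log k\rfloor$ and $n\ge2r$, and let $\epsilon$ be at most a small absolute constant. Estimating $w$ to $\ell_1$ error $\epsilon$ with probability $2/3$ requires $\Omega(\ell^r/\epsilon^2)$ samples. Here $\ell^r\ge k^{(\log\ell)/2}$.*

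PROOF. For $S\subseteq[r]$, let $\sigma_S$ swap the items $2i-1$ and $2i$ for each $i\in S$. Then $P_{\sigma_S}=P_{\rm id}\prod_{i\in S}\phi_i$, where $\phi_i(\pi)\in\{q,1/q\}$. Let $w_\pm(\sigma_S)=2^{-r}(1\pm2\epsilon(-1)^{|S|})$. We have $\|w_+-w_-\|=4\epsilon$ and
$$\mathcal Mw_\pm=P_{\rm id}\prod_i\frac{1+\phi_i}2\cdot\Big(1\pm2\epsilon\prod_i\frac{1-\phi_i}{1+\phi_i}\Big).$$
The last product has absolute value at most $(1-q)^r$. So the Kullback–Leibler divergence between the two mixtures is $O(\epsilon^2(1-q)^{2r})$.

If $\ell\ge3$, then $(1-q)^{-2}\ge(\ell-1)^2\ge\ell$, and the claim follows. If $\ell=2$, the claim is the classical bound for learning a distribution on $2^r$ points, which holds even without noise. □

## 4. SHORT BLOCKS

In this section we prove the main inequality for block models with short blocks. The number of blocks is unrestricted.

### 4.1 Sparse vectors

For a vector $f$ on a product set, let $f_S$ be its marginal on the coordinates in $S$.

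**LEMMA 5.** *Let $f$ be $k$-sparse, and let $S$ contain each coordinate independently with probability $p\ge2^{-j}$, where $j\ge1$ is an integer. Then $\mathbb E\|f_S\|\ge k^{-j}\|f\|$.*

PROOF. Take first $p=1/2$, and let $z$ maximize $|f|$. The sign $(-1)^{|\{i\in S:\,x_i\ne z_i\}|}$ depends on $x$ only through $x_S$. Its expectation is 1 if $x=z$ and 0 otherwise. Hence $\mathbb E\|f_S\|\ge|f(z)|\ge\|f\|/k$.

Marginals remain $k$-sparse, so we may repeat this $j$ times. Finally, $\mathbb E\|f_S\|$ is nondecreasing in $p$. □

The next lemma is a quantitative version of [3, Theorem 6]. Its losses grow with the number of items, and the rest of the proof removes them. Let $\kappa=2\lceil\log\ell\rceil+1$.

**LEMMA 6.** *For a $k$-sparse $f$ on a block model, there is an input $y$ with $|\sum_xf(x)q^{\mathbb K(x,y)}|\ge k^{-\kappa}\|f\|$. Consequently, if $\mathcal S$ cuts block $i$ into intervals of sizes $b^{(i)}$, then*
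$$\|f\|\le k^\kappa\prod_iZ(b^{(i)})\;\|\mathcal Sf\|. \tag{2}$$
*In particular, $\|f\|\le k^\kappa\prod_i\ell^{|T_i|}\,\|\mathcal Mf\|$.*

PROOF. Encode inputs by their pairwise comparisons within blocks. Let $S$ contain each comparison independently with probability $1-q\ge1/\ell$. Then $q^{\mathbb K(x,y)}=\Pr[x_S=y_S]$, and by Lemma 5,
$$\sum_{x,y}f(x)f(y)q^{\mathbb K(x,y)}=\mathbb E\|f_S\|_2^2\ge\frac{(\mathbb E\|f_S\|)^2}{k}\ge k^{-\kappa}\|f\|^2.$$
This gives $y$.

Let $B$ be the sets into which the cuts divide $y$. By Fact 1, $q^{\mathbb K(x,y)}$ equals $\prod_iZ(b^{(i)})\Pr_x[B]$ times a factor in $[0,1]$ that depends only on the orders $x|_{B_j}$. So $|\sum_xf(x)q^{\mathbb K(x,y)}|\le\prod_iZ(b^{(i)})\,\|f^B\|$, and (2) follows. □

We next show that a loss exponential in the number of blocks can be removed.

**LEMMA 7.** *Fix a block model, $\gamma\ge1$, and $A\ge2$. Suppose that for every set $I$ of its blocks and every $k$-sparse $g$ on those blocks, $\|g\|\le k^\gamma A^{|I|}\|\mathcal Mg\|$. Then every $k$-sparse $f$ satisfies*
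$$\|f\|\le k^{O(\gamma+\log A+\log\ell)}\|\mathcal Mf\|.$$

PROOF. Regard each block as one coordinate, and let $\|f\|=1$. Put $\lambda=\gamma+\log(A/\alpha)$ and
$$m=4\lceil\log k\rceil,\quad H=k^{\gamma+1}(3A)^m,\quad j=\lceil C\lambda\rceil,\quad R=\lceil\alpha^{-1}\ln(8Hk^{j+1})\rceil.$$
Then $H=k^{O(\lambda)}$ and $(R+m)/m=O(C\lambda/\alpha)=O(C4^\lambda)$. We can therefore fix an absolute constant $C\ge4$ such that $e(R+m)/m\le2^{j/2}$.

Let $S$ contain each coordinate independently with probability $2^{-j}$. Call $S$ *bad* if some two support points of $f$ differ in at least $m$ coordinates of $S$ and in at most $R$ coordinates outside $S$. For a fixed pair, this requires $S$ to contain $m$ of the first $R+m$ coordinates in which they differ (or of all of them, if there are fewer). Hence
$$\Pr[S\text{ is bad}]\le k^2\binom{R+m}m2^{-jm}\le k^22^{-jm/2}\le k^{-j}/4.$$
By Lemma 5, some $S$ that is not bad has $\|f_S\|\ge\frac34k^{-j}$. Fix such an $S$.

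Let $W(y|x)$ be the probability of the output $y$ on the blocks outside $S$, and put $g^y=\sum_xf(x)W(y|x)\,e_{x_S}$. Then
$$\sum_yg^y=f_S,\qquad \sum_y\|\mathcal Mg^y\|=\|\mathcal Mf\|.$$
Let $z=z(y)$ be a support point of $f$ maximizing $W(y|z)$. Write $g^y=u^y+v^y$, where $v^y$ collects the terms whose $x$ differs from $z$ in more than $R$ coordinates outside $S$. Since $W(y|x)\le\sqrt{W(y|x)W(y|z)}$ and affinities multiply over blocks,
$$\sum_y\|v^y\|\le ke^{-\alpha R}.$$

Each support point $x$ of $u=u^y$ differs from $z_S$ on a set $D_x$ of fewer than $m$ coordinates. Let $\mathcal D$ consist of all subsets of these sets. Let $x^I$ agree with $x$ on $I$ and with $z$ on $S\setminus I$. Möbius inversion gives
$$e_x=\sum_{I'\in\mathcal D}\ \sum_{I\subseteq I'}(-1)^{|I'\setminus I|}e_{x^I},$$
because the inner sum vanishes unless $I'\subseteq D_x$. There are at most $k3^m$ terms. Multiplying by $u(x)$ and summing over $x$ yields
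$$\|u\|\le k3^m\max_{|I|\le m}\|u_I\|\le H\|\mathcal Mu\|.$$
The second step uses the hypothesis and the fact that $\mathcal M(u_I)$ is a marginal of $\mathcal Mu$. Summing over $y$,
$$\tfrac34k^{-j}\le H\|\mathcal Mf\|+2Hke^{-\alpha R}\le H\|\mathcal Mf\|+\tfrac14k^{-j}.$$
Thus $\|\mathcal Mf\|\ge k^{-j}/(2H)=k^{-O(\lambda)}$. □

### 4.2 Shortening the sorted prefix

For $J=(J_1,\dots,J_r)$ with $0\le J_i\le|T_i|$, let $\mathcal S_J$ be the sorting channel that keeps the first $J_i$ ranks of block $i$ together and cuts the other ranks into singletons. We will decrease $J$ at random.

We use the two-constants theorem in the following form. There are an absolute constant $\theta\in(0,1)$ and a probability measure $\omega$ on $[\frac1{16},\frac18]$ such that
$$|\Phi(0)|\le\Big(\int|\Phi|\,d\omega\Big)^\theta \tag{3}$$
whenever $\Phi$ is holomorphic near the disc $|s|\le\frac14$ and bounded by 1 on it. To see this, take harmonic measure from 0 in the disc slit along $[\frac1{16},\frac18]$, and let $\theta\omega$ be its part on the slit. Then apply subharmonicity of $\ln|\Phi|$ and Jensen's inequality [14].

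**One round.** Draw a single $s\sim\omega$. In each block $i$, perform independent trials with success probabilities
$$p_t(s)=\frac{sq^t}{1+sq^t},\qquad t=0,\dots,J_i-1.$$
Let $J_i'$ be $J_i$ minus the number of successes.

**LEMMA 8.** *For $k$-sparse $f$, we have $\|\mathcal S_Jf\|\le k^{1/\theta}\,\mathbb E\|\mathcal S_{J'}f\|$.*

PROOF. By (1), it suffices to treat the case $J_i=|T_i|$, in which $\mathcal S_J$ is the identity. Let $\|f\|=1$.

Fix an input $x$ and $s>0$. Let $t(a)$ be the number of items that $x$ ranks after $a$ in its block. By Fact 1, the last $d$ ranks of a block hold a given $d$-set $X$ with probability proportional to $\prod_{a\in X}q^{t(a)}$. This is also the law of the set of successes in independent trials with probabilities $p_{t(a)}(s)$, conditioned on there being $d$ successes. Therefore, after averaging over $J'$ given $s$, each item $a$ falls outside the sorted prefix independently, with probability $p_a=p_{t(a)}(s)$.

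Let $z$ maximize $|f|$, and let $\Gamma_x$ be the graph of pairs on which $x$ and $z$ disagree. The sorted prefixes all agree with $z$ exactly when the items outside them form a vertex cover of $\Gamma_x$. This has probability $V(\Gamma_x)$, where
$$V(\Gamma)=\sum_{X\text{ vertex cover of }\Gamma}\ \prod_{a\in X}p_a\prod_{a\notin X}(1-p_a).$$
Put $\Phi(s)=\sum_xf(x)V(\Gamma_x)$, each term with its own values $p_a$. The event in question is determined by the output, and the law of $J'$ does not depend on $x$. So $|\Phi(s)|\le\mathbb E[\,\|\mathcal S_{J'}f\|\mid s\,]$ for $s>0$. Also, $\Phi$ is rational in $s$ and $\Phi(0)=f(z)$.

For complex $|s|\le1/4$ we have $|p_a|\le1/3$. We claim that $|V(\Gamma)|\le1$ for every graph and all such complex values $p_a$. If $\Gamma$ has no edges, then $V(\Gamma)=1$. Otherwise, take a vertex $a$ with nonempty neighborhood $N$. A cover contains $a$, or else it contains all of $N$, so
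$$V(\Gamma)=p_aV(\Gamma-a)+(1-p_a)\Big(\prod_{b\in N}p_b\Big)V(\Gamma-a-N).$$
By induction, $|V(\Gamma)|\le\frac13+\frac43\cdot\frac13<1$.

Thus (3) applies, and $1/k\le|f(z)|\le(\mathbb E\|\mathcal S_{J'}f\|)^\theta$. □

**THEOREM 9.** *Let $L\ge1$ be an integer. If every block has at most $L\ell$ items, then every $k$-sparse $f$ satisfies $\|f\|\le k^{O(L+\log\ell)}\|\mathcal Mf\|$.*

PROOF. If $q\le1/2$, then $\ell=2$, and the claim follows from Lemma 6 and Lemma 7 with $A=4^L$.

Assume $q>1/2$. For $t<\ell$ we have $q^t\ge q^{1/(1-q)}\ge1/4$, so $p_t(s)\ge1/65$ on the support of $\omega$. Start from $J_i=|T_i|$, run $\tau$ rounds, and call the result $J$. Lemma 8 gives
$$\|f\|\le k^{\tau/\theta}\,\mathbb E\|\mathcal S_Jf\|. \tag{4}$$
Given the $\tau$ values of $s$, the $J_i$ are independent. The estimates on $J_i$ below hold for every choice of these values. Let $r$ be the number of blocks.

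*The case $L=1$.* Take $\tau=\lceil130\ln\ell\rceil$. Each $J_i$ is stochastically dominated by a binomial variable with $\ell$ trials and success probability $(64/65)^\tau\le\ell^{-2}$. Hence $\mathbb E\,\ell^{J_i}\le(1+1/\ell)^\ell\le e$. Applying (2) to each $f^B$ in (1) gives
$$\|\mathcal S_Jf\|\le k^\kappa\prod_i\ell^{J_i}\,\|\mathcal Mf\|,$$
since singletons contribute $Z_1=1$. By (4), $\|f\|\le k^{O(\log\ell)}e^r\|\mathcal Mf\|$. This holds for every collection of such blocks, so Lemma 7 proves the case $L=1$.

*General $L$.* Take $\tau=390L$. Refine $\mathcal S_J$ to $\mathcal S'_J$ by cutting the $i$th prefix into $\lceil J_i/\ell\rceil\le L$ intervals of size at most $\ell$. By (1), (2), and the case $L=1$,
$$\|\mathcal S_Jf\|\le k^\kappa\prod_iQ_i\,\|\mathcal S'_Jf\|\le k^{O(\log\ell)}\prod_iQ_i\,\|\mathcal Mf\|,$$
where $Q_i$ is the coefficient $Z(b)$ for the cuts of the $i$th prefix. We have $Q_i=1$ if $J_i\le\ell$. In all cases $Q_i\le(q)_\infty^{-L}\le e^{2L\ell}$, because
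$$-\ln(q)_\infty=\sum_{t\ge1}\frac{q^t}{t(1-q^t)}\le\sum_{t\ge1}\frac1{t^2(1-q)}\le2\ell.$$

If $J_i>\ell$ at the end, then the trials with $t<\ell$ were performed in every round, and at most $L\ell$ of these $\tau\ell$ trials succeeded. By the exponential Markov inequality, this has probability at most
$$e^{L\ell}\Big(1-\frac{1-1/e}{65}\Big)^{\tau\ell}\le e^{L\ell-\tau\ell/130}=e^{-2L\ell}.$$
So $\mathbb EQ_i\le2$, and (4) gives $\|f\|\le k^{O(L+\log\ell)}2^r\|\mathcal Mf\|$. Lemma 7 completes the proof. □

## 5. ARBITRARY MIXTURES

We now pass from short blocks to a single ranking of any length, and then derive the sample bound.

### 5.1 Joining the blocks

Let $h=\lceil C_0\ell\ln\ell\rceil$ and $\eta=4q^{h/8}$. Since $q^h\le\ell^{-C_0}$ and $\ell\ge2$, we can fix an absolute constant $C_0$ such that
$$1-\ell q^h\ge2^{-1/2},\qquad 8hq^{h/2}\le\ln2,\qquad \zeta:=\sum_{r\ge2}re^r\eta^{r-1}\le\frac\alpha{12}. \tag{5}$$

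Suppose that $n=2hM$. Divide the *items* into $M$ consecutive *zones* of size $2h$. Let $Y$ be the set of permutations that map each zone to itself. We identify $Y$ with the inputs of the block model whose blocks are the zones.

For $\sigma\in S_n$, let $\bar\sigma\in Y$ consist of the orders that $\sigma$ induces on the zones. Let ${\rm cr}(\sigma)$ count its inverted pairs of items from different zones. For $\pi\in Y$ we have $\mathbb K(\sigma,\pi)={\rm cr}(\sigma)+\mathbb K(\bar\sigma,\pi)$. Given $f$ on $S_n$, define
$$g=\sum_\sigma f(\sigma)q^{{\rm cr}(\sigma)}e_{\bar\sigma},\qquad F(\pi)=(\mathcal Mg)(\pi)=Z_{2h}^{-M}\sum_\sigma f(\sigma)q^{\mathbb K(\sigma,\pi)}\quad(\pi\in Y). \tag{6}$$
Here $\mathcal Mg$ refers to the block model.

Let $\mathcal S$ be the sorting channel on $S_n$ that cuts after the *ranks* $h,3h,\dots,(2M-1)h$. Theorem 9 applies both to the zones and to the intervals of $\mathcal S$. The next lemma connects the two.

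**LEMMA 10.** *If $f$ is $k$-sparse and $\|f\|=1$, then $\|F\|\le2k^3\|\mathcal Sf\|^{1/8}$.*

PROOF. Let $\Delta=\|\mathcal Sf\|$, which lies in $(0,1]$ by (2). Put
$$\Lambda_\sigma(\pi)=q^{\mathbb K(\sigma,\pi)-\mathbb K({\rm id},\pi)},\qquad G=\sum_\sigma f(\sigma)\Lambda_\sigma.$$
For $x\in Y$, let $\nu_x$ be the output distribution of the block model on input $x$, and let $\nu=\nu_{\rm id}$. On $Y$ we have $G=F/\nu$. We show that $G$ is small under an auxiliary measure $\mu$, and then transfer this to $\nu$.

*Step 1: the measure $\mu$.* For $1\le i<M$, call boundary $i$ *clean* for $\pi$ if

- no item $a\le2hi$ has rank greater than $(2i+1)h$, and
- no item $a>2hi$ has rank at most $(2i-1)h$.

This depends only on the sets $B=(B_0,\dots,B_M)$ into which $\mathcal S$ cuts $\pi$. If boundary $i$ is clean, exactly $h$ items of $B_i$ are at most $2hi$.

To sample from $\mu$, first draw $B$ under $P_{\rm id}$. At each clean boundary $i$, split $B_i$ into its $h$ smaller items followed by its $h$ larger items. Then order each resulting piece independently, by a Mallows sample centered at the increasing order.

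For $\pi$ in the support of $\mu$, with sets $B$, we have
$$\mu(\pi)\Lambda_\sigma(\pi)=\Pr\nolimits_\sigma[B]\cdot\frac{\prod_iq^{\mathbb K(\sigma|_{B_i},\pi|_{B_i})}}{\prod_{\text{pieces }X}Z_{|X|}}.$$
The fraction depends on $\sigma$ only through the orders $\sigma|_{B_i}$. Its sum over the orders of the pieces is at most 1. By (1),
$$\mathbb E_\mu|G|\le\sum_B\|f^B\|=\Delta. \tag{7}$$

*Step 2: segments.* The clean boundaries divide the zones into runs, which we call *segments*. A segment is *long* if it has at least two zones. Call a permutation of a run of zones *connected* if it has no clean boundary inside the run.

The support of $\mu$ is obtained by choosing any division into segments and any connected permutation $\pi_I$ of each segment $I$. A segment of $r$ zones has two pieces of size $h$ and $r-1$ pieces of size $2h$. Write $r_I$ for the number of zones of $I$. Since $\sum_Ir_I=M$, there is a number $\mu_0$, independent of $\pi$, such that
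$$\mu(\pi)=\mu_0\prod_I\frac{q^{\mathbb K({\rm id},\pi_I)}}{N_{r_I}},\qquad N_r=Z_h^2Z_{2h}^{r-1}\Big(\frac{Z_{2h}}{Z_h^2}\Big)^r. \tag{8}$$
Note that $N_1=Z_{2h}$. By (5),
$$\frac{Z_{2hr}}{N_r}=\frac{(q)_{2hr}(q)_h^{2r-2}}{(q)_{2h}^{2r-1}}\le(1-\ell q^h)^{-(2r-2)}\le2^{r-1}. \tag{9}$$

Let $c_r=N_r^{-1}\sum_{\rho\text{ connected}}q^{\mathbb K({\rm id},\rho)}$, where $\rho$ ranges over $S_{2hr}$. Then $c_1=1$. We claim that
$$c_r\le(\eta^2/2)^{r-1}. \tag{10}$$

Let $r\ge2$ and let $\rho\sim P_{\rm id}$ on $2hr$ items. If $\rho$ is connected, one of the two conditions for cleanness fails at $(r-1)/2$ or more boundaries. By symmetry, consider the first condition. With $U_a$ as in Fact 2, let $X_a$ count the $i$ for which $a\le2hi$ and $a+U_a>(2i+1)h$. The number of failures is at most $\sum_aX_a$.

The $X_a$ are independent and $\Pr[X_a\ge t]\le q^{ht}$, so $\mathbb E\,q^{-hX_a/2}\le1+2q^{h/2}$. By (5),
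$$\Pr\Big[\sum_aX_a\ge\tfrac{r-1}2\Big]\le q^{h(r-1)/4}\exp(4hrq^{h/2})\le(2q^{h/4})^{r-1}.$$
Doubling this and using (9) gives $c_r\le(8q^{h/4})^{r-1}$, which is (10).

*Step 3: centers far from the identity.* Let $J_\sigma$ be the set of zones containing an item of some inverted pair of $\sigma$. Let $n_\sigma(\pi)$ count the long segments of $\pi$ that meet $J_\sigma$. We claim that
$$\mathbb E_\mu\sqrt{\Lambda_\sigma}\le e^{-\alpha|J_\sigma|/2},\qquad \mathbb E_\nu\sqrt{\Lambda_\sigma}\le e^{-\alpha|J_\sigma|/2},\qquad \mathbb E_\mu4^{n_\sigma}\le e^{\zeta|J_\sigma|}. \tag{11}$$

By (8), a fixed division into segments contributes $\mu_0q^{d/2}\prod_Ia_I$ to the first expectation. Here $d$ counts the inverted pairs of $\sigma$ between different segments, and
$$a_I=N_{r_I}^{-1}\sum_{\rho\text{ connected}}q^{(\mathbb K({\rm id},\rho)+\mathbb K(\sigma|_I,\rho))/2}.$$
There are three estimates for $a_I$.

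- If $I$ misses $J_\sigma$, then $a_I=c_{r_I}$.
- For every $I$, Cauchy–Schwarz with (9) and (10) gives $a_I\le\eta^{r_I-1}$.
- If $I$ is a single zone and $\sigma|_I$ is not increasing, then $a_I\le e^{-\alpha}$.

Any other single-zone segment in $J_\sigma$ contains an endpoint of one of the $d$ pairs, and $q^{d/2}\le e^{-2\alpha d}$. So each single-zone segment in $J_\sigma$ supplies a factor $e^{-\alpha}$. The contribution is therefore at most
$$e^{-\alpha|J_\sigma|}\cdot\Big(\mu_0\prod_{I\text{ long, missing }J_\sigma}c_{r_I}\Big)\cdot\prod_{I\text{ long, meeting }J_\sigma}e^{r_I}\eta^{r_I-1}.$$

Sum over the two families of long segments separately. The middle factor sums to at most 1, since $\mu$ is a probability measure. At most $r|J_\sigma|$ runs of $r$ zones meet $J_\sigma$, so the last factor sums to at most $e^{\zeta|J_\sigma|}$. This proves the first bound in (11).

The second bound follows from the contribution with no long segments, divided by $\mu_0$. The third follows by the same summation, because $4c_r\le e^r\eta^{r-1}$ for $r\ge2$.

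Now define $R$ by $e^{-\alpha R}=\Delta$. Call a support point $\sigma$ *near* if $|J_\sigma|\le R$, and let $G'$ be the part of $G$ coming from near points. By (7), (11), and subadditivity of the square root,
$$\mathbb E_\mu|G'|^{1/2}\le2k\Delta^{1/2},\qquad \mathbb E_\nu|G-G'|^{1/2}\le k\Delta^{1/2}. \tag{12}$$

*Step 4: from $\mu$ to $\nu$.* Draw $\pi\sim\mu$ and $\pi'\sim\nu$ independently. Let $\mathcal I$ be the set of long segments of $\pi$, and let $\mathcal I_\sigma$ consist of those meeting $J_\sigma$. For $\mathcal A\subseteq\mathcal I$, let $\pi^{\mathcal A}$ equal $\pi'$ on the segments in $\mathcal A$ and $\pi$ elsewhere.

By (8), $\pi^{\mathcal I}$ has law $\nu$. Also by (8), for every fixed family $\mathcal A$ of disjoint long runs and every $\rho$,
$$\Pr[\mathcal A\subseteq\mathcal I,\ \pi^{\mathcal A}=\rho]\le\mu(\rho)\prod_{I\in\mathcal A}c_{r_I}. \tag{13}$$

Möbius inversion gives
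$$G'(\pi^{\mathcal I})=\sum_{\mathcal B\subseteq\mathcal I}\ \sum_{\mathcal A\subseteq\mathcal B}(-1)^{|\mathcal B\setminus\mathcal A|}G'(\pi^{\mathcal A}).$$
The function $\Lambda_\sigma$ depends only on how its argument orders the inverted pairs of $\sigma$. Reordering a segment that misses $J_\sigma$ therefore leaves it unchanged. So the inner sum vanishes unless $\mathcal B\subseteq\mathcal I_\sigma$ for some near $\sigma$.

Given $\mathcal A\subseteq\mathcal I_\sigma$, there are $2^{n_\sigma(\pi^{\mathcal A})}$ sets $\mathcal B$ with $\mathcal A\subseteq\mathcal B\subseteq\mathcal I_\sigma$. Hence
$$|G'(\pi^{\mathcal I})|^{1/4}\le\sum_{\sigma\text{ near}}\ \sum_{\mathcal A\subseteq\mathcal I_\sigma}2^{n_\sigma(\pi^{\mathcal A})}|G'(\pi^{\mathcal A})|^{1/4}.$$
Take expectations using (13). For a near $\sigma$, the products $\prod_{I\in\mathcal A}c_{r_I}$ sum to at most $e^{\zeta R}$. By Cauchy–Schwarz, (11), and (12),
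$$\mathbb E_\nu|G'|^{1/4}\le e^{\zeta R}\sum_{\sigma\text{ near}}\mathbb E_\mu\big[2^{n_\sigma}|G'|^{1/4}\big]\le k\,e^{3\zeta R/2}\sqrt{2k}\,\Delta^{1/4}.$$
By (5), $e^{3\zeta R/2}\le\Delta^{-1/8}$. By (12), $\mathbb E_\nu|G-G'|^{1/4}\le\sqrt k\,\Delta^{1/4}$. Together these give
$$\sum_{\pi\in Y}|F(\pi)|^{1/4}\nu(\pi)^{3/4}=\mathbb E_\nu|G|^{1/4}\le2k^2\Delta^{1/8}. \tag{14}$$

*Step 5: changing the center.* Renaming the items within each zone preserves $Y$, the sparsity and norm of $f$, and $\Delta$. So (14) holds with $\nu_x$ in place of $\nu$, for every $x\in Y$. Since $F=\sum_xg(x)\nu_x$ and $\|g\|\le1$, we have $|F|\le\max_{x\in{\rm supp}\,g}\nu_x$ pointwise. Therefore
$$\|F\|\le\sum_{x\in{\rm supp}\,g}\ \sum_{\pi\in Y}|F(\pi)|^{1/4}\nu_x(\pi)^{3/4}\le2k^3\Delta^{1/8}.\qquad\square$$

**THEOREM 11.** *There is an absolute constant $C$ such that, for all $n$, all $\beta>0$, and all $k$-sparse $f$ on $S_n$,*
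$$\|\mathcal Mf\|\ge k^{-C\log\ell}\,\|f\|.$$

PROOF. Let $\|f\|=1$. Append the same new items, in the same order, to the end of every center. A sample for the longer center can be generated from a sample for the original one by random insertions that do not depend on the center [7]. This cannot increase $\|\mathcal Mf\|$, so we may assume that $2h$ divides $n$.

Rename the items so that the permutation $y$ of Lemma 6 is the identity. With $g$ and $F$ as in (6),
$$\|g\|\ge\Big|\sum_xg(x)q^{\mathbb K(x,{\rm id})}\Big|=\Big|\sum_\sigma f(\sigma)q^{\mathbb K(\sigma,{\rm id})}\Big|\ge k^{-\kappa}.$$
The zones have size $2h=O(\ell\log\ell)$, so Theorem 9 gives $\|F\|\ge k^{-O(\log\ell)}$. Lemma 10 then gives $\|\mathcal Sf\|\ge k^{-O(\log\ell)}$. The intervals of $\mathcal S$ also have size at most $2h$. Hence (1) and Theorem 9 give $\|\mathcal Sf\|\le k^{O(\log\ell)}\|\mathcal Mf\|$. □

### 5.2 Learning the mixture

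To obtain a logarithmic dependence on $n$, we show that the distance in Theorem 11 is witnessed by few comparisons. A *vote* on a list of ordered pairs is the event that $\pi$ agrees with more than half of them.

**LEMMA 12.** *Let $0<\xi<1$, $u=\lceil8\ell^2\ln(2/\xi)\rceil$, and $D=800u^3$. If $\mathbb K(\sigma,\sigma')>D$, then some vote $E$ on at most $u$ pairs has $P_\sigma(E)\ge1-\xi$ and $P_{\sigma'}(E)\le\xi$.*

PROOF. Consider the graph of pairs on which $\sigma$ and $\sigma'$ disagree.

Suppose some item has degree greater than $8u$. Then one of its neighbors is more than $2u$ ranks away from it in both centers. By Fact 2, a sample from either center misorders this pair with probability at most $2q^u\le\xi$. This pair alone gives the vote.

Otherwise all degrees are at most $8u$. In either center, every item ranked between the ends of an edge is adjacent to one of those ends. So the ends are at most $16u$ ranks apart. It follows that the rank interval of an edge meets those of at most $400u^2$ edges in each center. We can therefore greedily choose $u$ edges whose intervals are disjoint in both centers.

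By Facts 2 and 3, under either center these $u$ comparisons are independent, and each is correct with probability at least $\frac12+\frac1{4\ell}$. By Hoeffding's inequality, the vote errs with probability at most $e^{-u/(8\ell^2)}\le\xi$. □

**THEOREM 13.** *Let $\beta>0$ be known and common to all components, and let $\epsilon,\delta\in(0,1)$. There is an estimator that, for every distribution $w$ on at most $k$ centers in $S_n$, takes*
$$t=k^{O(\log\ell)}\,\epsilon^{-2}\log(n/\delta)$$
*samples from $\mathcal Mw$ and returns a distribution $\hat w$ on at most $k$ centers such that $\|\hat w-w\|\le\epsilon$ with probability at least $1-\delta$.*

*In particular, if all nonzero weights are at least $w_{\min}$, then $k^{O(\log\ell)}w_{\min}^{-2}\log(n/\delta)$ samples recover the centers exactly with the same probability.*

PROOF. Let $k'=2k$ and $\xi=(k')^{-C\log\ell}/(8k')$, with $C$ from Theorem 11. Take $D$ from Lemma 12. Since $\ell\le k^{\log\ell}$, both $1/\xi$ and $D$ are $k^{O(\log\ell)}$.

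Let $\mathcal E$ be the class of events obtained by intersecting at most $k'$ votes, each on at most $D$ pairs, with a set
$$\Big\{\pi:\ \sum_{i\le k'}a_i\phi_i(\pi)>0\Big\}.$$
Here the $a_i$ are real. Each $\phi_i$ is a product of at most $D$ factors, each equal to $q$ or $1/q$ according to one comparison in $\pi$. There are $n^{O(kD)}$ choices of the pairs, and each choice gives a class of VC dimension at most $k'$. By Sauer's lemma, $\mathcal E$ has VC dimension $O(k^2D\log n)$.

We claim that every $k'$-sparse $f$ satisfies
$$\max_{E\in\mathcal E}|(\mathcal Mf)(E)|\ge2\xi\|f\|. \tag{15}$$
Let $\|f\|=1$, so that $\|\mathcal Mf\|\ge8k'\xi$ by Theorem 11. For $\sigma$ in the support of $f$, let $E_\sigma$ be the intersection of the votes of Lemma 12 against all support points at distance more than $D$ from $\sigma$. Then $P_\sigma(E_\sigma)\ge1-k'\xi$. So $|\mathcal Mf|$ has mass at most $k'\xi$ outside $\bigcup_\sigma E_\sigma$, and hence mass at least $7\xi$ on some $E_\sigma$.

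Let $f'$ be the restriction of $f$ to the points within distance $D$ of this $\sigma$. On $E_\sigma$, the function $|\mathcal M(f-f')|$ has mass at most $\xi$, so $|\mathcal Mf'|$ has mass at least $6\xi$. Thus one of the two events
$$E=E_\sigma\cap\{\pm\mathcal Mf'/P_\sigma>0\}$$
has $|(\mathcal Mf')(E)|\ge3\xi$, and so $|(\mathcal Mf)(E)|\ge2\xi$. Both events belong to $\mathcal E$, because $P_{\sigma'}/P_\sigma$ is a product of $\mathbb K(\sigma,\sigma')$ factors of the allowed form. This proves (15).

Let $\hat P$ be the empirical distribution. Choose $\hat w$ among the $k$-sparse distributions to minimize $\max_{E\in\mathcal E}|(\mathcal M\hat w)(E)-\hat P(E)|$. Apply (15) to $\hat w-w$. By the triangle inequality and the VC inequality [6], with probability at least $1-\delta$,
$$2\xi\|\hat w-w\|\le2\max_{E\in\mathcal E}|(\mathcal Mw)(E)-\hat P(E)|=O\Bigg(\sqrt{\frac{k^2D\log n+\log(1/\delta)}{t}}\Bigg).$$
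This gives the stated sample size. For exact recovery, take $\epsilon=w_{\min}/3$ and output the permutations $\sigma$ with $\hat w(\sigma)>w_{\min}/2$. □

## 6. CONCLUSIONS

For a common known parameter and $n\ge2\log k$, the joint cost of $k$ components and noise level $\beta$ is a factor $k^{\Theta(\log(2+1/\beta))}$ in the number of samples. The number of items contributes at most a logarithmic factor, and no separation between the centers is needed.

We have not optimized the constant in the exponent. The high-noise result of [12] suggests that the exponent of $k$ should be $(2+o(1))\log_2\ell$ when $k$ and $\ell$ are both large. It would also be interesting to attain our sample bound in time $k^{O(\log\ell)}{\rm poly}(n,1/\epsilon)$.
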